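\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Proposition}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Randomized PTAS for Minimum Consensus Clustering of Planar Convex
Partitions and of Solid Segmentations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimum Consensus Clustering asks for a partition that disagrees with a given
family of partitions on as few pairs as possible. It is APX-hard on three inputs,
and it has a polynomial time approximation scheme (PTAS) when the number of output
clusters is a constant. We give a randomized efficient PTAS, with no bound on the
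number of clusters or of inputs, for the case where the elements are arbitrary
points of the plane and the clusters of each input have disjoint convex hulls.
The algorithm never looks at the coordinates. It also works for geodesically convex
partitions of graphs excluding a fixed minor. In every fixed dimension, it works
for voxel segmentations whose segments fill a constant fraction of their convex
hulls and, with high probability, for convex partitions of a log-concave sample
into clusters of at least $\log^2 n$ points. The output partition is unconstrained.
We also prove that the planar problem is NP-hard on three inputs, and that it
becomes APX-hard if the plane is replaced by $\R^3$ or convexity by connectivity.
\end{abstract}

\section{Introduction}

A data set is rarely clustered only once. An experiment is repeated, an algorithm
is restarted with other parameters, or several people segment the same image, and
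the resulting partitions must be reconciled. In \textsc{Minimum Consensus
Clustering} we look for a partition minimizing the total number of pairs on which it
disagrees with the given ones. Filkov and Skiena~\cite{FS} used this objective to
integrate microarray experiments. In image segmentation, minimizing it is the same
as maximizing the probabilistic Rand index~\cite{UPH}.

The problem is NP-hard~\cite{Wak}. It is trivial on two input partitions and
APX-hard on three~\cite{BDDJ}. Ailon, Charikar and Newman~\cite{ACN} gave a
$4/3$-approximation, and a recent preprint obtains the ratio
$1.21+\epsilon$~\cite{Online}. Bonizzoni, Della Vedova and Dondi~\cite{BDD}, whose
paper is our starting point, gave a PTAS for the variant where the output has at
most $k$ clusters, $k$ being a constant; see also Coleman and Wirth~\cite{CW}.
But the number of clusters often grows with the data. This happens in fine
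segmentations, and in ensembles made of many runs of $k$-means with a large
$k$~\cite{FJ}. We ask whether the structure of such inputs can take the place of
the bound on $k$.

Call a partition of a point set \emph{convex} if its clusters have pairwise disjoint
convex hulls. Nearest-centre assignments and decision trees produce convex
partitions. Any two partitions are convex for a suitable placement of the elements
in the plane, and any three in $\R^3$: use the cluster indices as coordinates. Our
main result shows that, for approximation schemes, the boundary between two and
three is one of dimension. \emph{Any number} of convex partitions of any planar
point set admit a randomized PTAS, whatever the number, sizes and shapes of their
clusters (Theorem~\ref{thm:plane}). The same algorithm works in every fixed
dimension for segmentations whose segments fill a constant fraction of their convex
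hulls, and for convex partitions of log-concave random data into clusters of at least
$\log^2 n$ points (Theorem~\ref{thm:solid}). No bound on aspect ratios is needed.
To our knowledge, no ratio better than the general one was known in these cases.

The proof splits the instance, at a loss of $\epsilon$ times the optimum, into
independent pieces that each need only a constant number of clusters. The usual
shifting and separator arguments do not give such a splitting. The clusters of
two convex partitions of the plane can already meet in an arbitrary bipartite
pattern, and the optimum can be much smaller than the cost of cutting one cluster.
We use instead two properties of majorities. Two pairs that are each co-clustered by
a clear majority are both co-clustered by a constant fraction of the inputs; if they
cross, those inputs co-cluster all four elements. Moreover, the elements that are
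often co-clustered with a given one amount to a constant number of clusters, in a
sense made precise by Lemma~\ref{lem:mass}. In higher dimension, planarity is
replaced by the amenability of the group of triangular affine maps.

The problem is closely related to \textsc{Minimum Correlation Clustering}, where each
pair is labeled $+$ or $-$. That problem has a PTAS for a fixed number of
clusters~\cite{GG,KS}, a ratio slightly below $4/3$ with no bound on the number of
clusters~\cite{AK}, and a constant ratio when the bound is part of the
input~\cite{DGRWW}. Our first step, which discards uncertain elements, is in the
spirit of the preclustering of~\cite{CLLN}. Klein, Mathieu and Zhou~\cite{KMZ} gave a
PTAS for correlation clustering in planar graphs. There only the edges of a planar
graph carry a cost, while here every pair does. Raman, Phillips and
Venkatasubramanian~\cite{RPV} bring geometry into consensus clustering by changing
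the distance between partitions; we keep the classical distance.

\section{The problem}

\begin{Def}
The \emph{distance} $d(\pi,\pi')$ between two partitions of a set $V$ is the number
of pairs co-clustered in exactly one of them. Given partitions
$\Pi=(\pi_1,\dots,\pi_l)$ of a set $V$ of $n$ elements, \textsc{Minimum Consensus
Clustering} asks for a partition $\pi$ of $V$ minimizing
$\cost(\pi)=\frac1l\sum_i d(\pi,\pi_i)$.
\end{Def}

Let $s(u,v)$ be the fraction of the inputs that co-cluster $u$ and $v$, so that
$s(v,v)=1$. A pair costs $1-s(u,v)$ if it is co-clustered and $s(u,v)$ otherwise.
We write $\OPT$ for the optimum. For $U\subseteq V$, $\OPT(U)$ is the optimum of the
instance restricted to $U$, and $\OPT_k(U)$ is its optimum over partitions into at
most $k$ sets.

A class of instances has a \emph{randomized efficient PTAS} if, for each
$\epsilon\in(0,1]$, some randomized algorithm returns a partition of expected cost at
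most $(1+\epsilon)\OPT$ in time $c\cdot(nl)^{O(1)}$. Here $c$ depends only on
$\epsilon$ and on the class, and the exponent is absolute.

\begin{Def}
An instance is \emph{non-crossing in a graph $G$} if its elements can be mapped to
vertices of $G$, and each pair $u,v$ to a path $P_{uv}$ between their images (a single
vertex if $u=v$), so that the following holds. If an input co-clusters $u$ with $v$
and $x$ with $y$, and $P_{uv}$ meets $P_{xy}$, then it co-clusters all four elements.
\end{Def}

Convex partitions of a planar point set are non-crossing in a planar graph, namely
the arrangement of all segments between the points. Partitions of a graph into
geodesically convex sets are non-crossing in that graph: take shortest paths.
Another example is any family of partitions, each obtained by cutting one of two
fixed dendrograms. Indeed, if the two leaf orders are used as coordinates, the
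clusters of each input lie in disjoint strips.

\begin{Thm}\label{thm:plane}
For each $h$, the instances that are non-crossing in some $K_h$-minor-free graph have
a randomized efficient PTAS. In particular, this holds for the instances made of
convex partitions of a planar point set.
\end{Thm}

A \emph{voxel} is a unit cube of the integer grid of $\R^D$. A set $C$ of voxels is
\emph{$\sigma$-solid} if $|C|$ is at least $\sigma$ times the volume of the convex
hull of its cubes.

\begin{Thm}\label{thm:solid}
Fix a dimension $D$ and constants $\sigma>0$ and $\Lambda\ge1$.
\begin{enumerate}
\item[(a)] The instances where $V$ is a set of voxels of $\R^D$ and all input clusters
are $\sigma$-solid have a randomized efficient PTAS.
\item[(b)] Let $V$ consist of $n$ independent points drawn from a density on $\R^D$ that
is within a factor $\Lambda$ of a log-concave function. With probability at least
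$1-1/n$, the same guarantee holds simultaneously for all families of convex
partitions of $V$ whose clusters have at least $\log^2 n$ points each. The algorithm
depends only on $\epsilon$, $D$ and $\Lambda$.
\end{enumerate}
\end{Thm}

Part (b) covers Gaussians and uniform distributions on convex bodies, and the inputs
may be chosen after seeing the sample.

Our subroutine is an approximation scheme for a fixed number of clusters. Those
of~\cite{BDD,CW} suffice for a PTAS. To get an absolute exponent we use the theorem
of Karpinski and Schudy~\cite{KS}: correlation clustering of $N$ vertices into at most
$k$ clusters has a randomized $(1+\epsilon)$-approximation running in time
$c(k,\epsilon)N^2$. It extends to our weights by a standard blow-up, as in~\cite{CMSY}.

\begin{Proposition}\label{prop:fixed}
A partition into at most $k$ sets of expected cost at most $(1+\epsilon)\OPT_k(V)$ can
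be computed in time $c(k,\epsilon)(nl)^{O(1)}$.
\end{Proposition}

\begin{proof}
If $\OPT_k(V)=0$ then $\pi_1$ is optimal, so assume $\OPT_k(V)\ge1/l$. Make $b$ copies
of each element, and label a pair of copies of $u,v$ by $+$ independently with
probability $s(u,v)$. By Hoeffding's inequality and a union bound, with probability
at least $0.99$ the number of disagreements of every partition into at most $k$ sets is
within $O((nb)^{3/2}\sqrt{\log 2k})$ of its mean. This is at most $\epsilon b^2/l$ for
some $b=O(n^3l^2\epsilon^{-2}\log 2k)$. The mean is at least $b^2$ times the expected
cost of the partition induced on one random copy of each element, with equality when
copies are kept together. So we run the algorithm of~\cite{KS} and choose the copies by
conditional expectations. With constant probability this gives ratio $1+O(\epsilon)$.
Keep the best of $O(\log(nl/\epsilon))$ runs and rescale $\epsilon$.
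\end{proof}

\section{The PTAS}

The algorithm first sets aside the elements that have few reliable partners. It
divides the others into blocks, which form a solution within a constant factor of the
optimum. It then joins the blocks into groups of constant size, cutting few reliable
pairs. Finally it forgets the blocks, and solves each group from scratch with a
constant number of clusters.

From now on $\pi$ is a uniformly random input and $\pi(v)$ is its cluster containing
$v$. For $v\in V$ and $X\subseteq V$ let
\[
m(v)=\sum_{u\in V}s(u,v)=\E|\pi(v)|,\qquad
c(v)=\sum_{u\in V}s(u,v)(1-s(u,v)),\qquad
\omega(X)=\sum_{x\in X}\frac1{m(x)}.
\]
We call $\omega(X)$ the \emph{mass} of $X$. If all inputs are equal, each of their
clusters has mass one. Let $L=\sum_v c(v)$. Every pair costs at least $s(1-s)$ in every
solution, so
\begin{equation}\label{eq:L}
L\le 2\,\OPT .
\end{equation}
Given $\epsilon\in(0,1]$, set
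\[
\theta=\frac{\epsilon}{30},\qquad \kappa=\frac1{2\theta^2},\qquad
\eta=\frac{\theta^6}{8\kappa^4},\qquad \delta=\frac{\theta^2}{12},\qquad
r=\left\lceil\frac4{\theta^2}\right\rceil .
\]
A pair of distinct elements is \emph{strong} if $s(u,v)>\frac12+\theta$. The algorithm
has one more parameter, an integer $J$.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Set $W=V$, and write $N(v)=\{u\in W: s(u,v)>\frac12+\theta\}$. While some $v\in W$
has $|N(v)|<\theta\, m(v)$, delete it from $W$.
\item Order $W$ uniformly at random. For $v\in W$ let $a(v)$ be the first element of
$N(v)$. The nonempty sets $a^{-1}(x)$ are the \emph{blocks}.
\item Let $Q$ be the graph on the blocks where an edge weighs the number of strong pairs
between its ends. Partition $Q$ into groups of at most $J$ blocks by
Lemma~\ref{lem:group}. The union of a group is a \emph{piece}.
\item Solve each piece by Proposition~\ref{prop:fixed}, with $k=Jr$ and accuracy
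$\theta$. Return all the clusters found, and a singleton for each element outside $W$.
\end{enumerate}

Step 2 is min-wise hashing~\cite{Bro}. In the analysis, $W$ and $N(\cdot)$ have their
values at the end of Step 1. These do not depend on the order of the deletions, and
$v\in N(v)$ for all $v\in W$.

\begin{Def}
For $u\in W$ and $v\in N(u)$, let $q(u,v)$ be the number of ordered pairs $(x,y)$ with
$x\in N(u)$, $y\in N(v)$ and $y\in N(x)$. The pair $u,v$ is \emph{robust} if
$q(u,v)\ge\eta\, m(u)m(v)$. The instance is \emph{$M$-decomposable} (for the given
$\epsilon$) if there is a random partition of $W$ into parts of mass at most $M$ that
separates each robust pair with probability at most $\delta$.
\end{Def}

\begin{Thm}\label{thm:general}
For all $\epsilon$ and $M$ there is a $J$ such that, on every $M$-decomposable
instance, Algorithm~1 returns a partition of expected cost at most
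$(1+\epsilon)\OPT$. Its running time is $c(\epsilon,M)(nl)^{O(1)}$.
\end{Thm}

Section~\ref{sec:analysis} proves this theorem. Sections~\ref{sec:plane}
and~\ref{sec:solid} show that our geometric instances are decomposable. The random
partition is used only in the analysis, which is why the algorithm needs nothing but
the input partitions.

\subsection{Analysis of the Algorithm}\label{sec:analysis}

Since co-clustering is transitive, $s(x,y)\ge s(x,v)+s(v,y)-1$. In particular
\begin{equation}\label{eq:two}
s(x,y)>2\theta\qquad\text{whenever }x,y\in N(v).
\end{equation}

\begin{Lem}\label{lem:mass}
For all $u\in V$ and $\gamma>0$, the set $\{x: s(u,x)\ge\gamma\}$ has mass at most
$1/\gamma^2$.
\end{Lem}

\begin{proof}
Let $I_x$ be the indicator of $x\in\pi(u)$. By the Cauchy--Schwarz inequality,
\[
s(u,x)^2\le \E\left[\frac{I_x}{|\pi(u)|}\right]\E\big[I_x|\pi(u)|\big]
\le \E\left[\frac{I_x}{|\pi(u)|}\right]m(x).
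\]
Since $\sum_xI_x=|\pi(u)|$, we obtain $\sum_x s(u,x)^2/m(x)\le1$.
\end{proof}

For $u\in W$ let $N^+(u)=\{x\in W: s(u,x)\ge0.9\}\subseteq N(u)$.

\begin{Lem}\label{lem:core}
At most $4\theta L$ strong pairs have an element outside $W$. Moreover, for all $u\in W$
and $v\in N(u)$:
\begin{enumerate}
\item[(a)] $\theta m(u)\le|N(u)|\le2m(u)$ and $\omega(N(u))\le4$;
\item[(b)] $m(u)/\kappa\le m(v)\le\kappa\, m(u)$;
\item[(c)] $|N(v)\setminus N^+(u)|\le c(u)/\theta$.
\end{enumerate}
\end{Lem}

\begin{proof}
When $v$ is deleted, let $f(v)$ of its strong partners be still present and $b(v)$ be
already deleted. A pair that is not strong has $s\le\frac52s(1-s)$, so
\[
1+f(v)<\theta m(v)\le\theta\big(1+f(v)+b(v)+\tfrac52c(v)\big).
\]
The number of strong pairs lost is $F=\sum f(v)\ge\sum b(v)$, where the sums are over
the deleted elements. Hence $(1-2\theta)F\le\frac52\theta L$, and $F\le4\theta L$.

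Part (a) follows from the stopping rule, the definition of $m$ and Lemma~\ref{lem:mass}.
By \eqref{eq:two}, every $x\in N(v)$ has $s(u,x)>2\theta$. Thus
$m(u)\ge2\theta|N(v)|\ge2\theta^2m(v)$, and (b) follows by symmetry. If moreover
$x\notin N^+(u)$, then $2\theta<s(u,x)<0.9$, so $x$ contributes at least $\theta$ to
$c(u)$. This proves (c).
\end{proof}

The next lemma allows us to ignore the pairs that are not robust.

\begin{Lem}\label{lem:robust}
For $u\in W$, let $B(u)$ be the set of all $v\in N(u)$ such that $u,v$ is not robust.
Then $|B(u)|\le\theta c(u)/8$.
\end{Lem}

\begin{proof}
Write $B=B(u)$ and $m=m(u)$. Suppose first that $c(u)\le\theta^2m/(2\kappa)$. By
Lemma~\ref{lem:core}, at least half of $N(v)$ lies in $N^+(u)$ for each $v\in N(u)$,
including $v=u$. Any $x,y\in N^+(u)$ have $s(x,y)\ge0.8$. Hence
$q(u,v)\ge|N(u)||N(v)|/4\ge\theta^2m(u)m(v)/4$, and $B$ is empty.

Otherwise $m<2\kappa c(u)/\theta^2$. Let $n_y=|\{v\in B: y\in N(v)\}|$. Then
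\[
\sum_yn_y\ge\frac{|B|\theta m}{\kappa},\qquad
\sum_yn_y^2\le\sum_{v\in B}q(u,v)\le|B|\eta\kappa m^2 .
\]
By \eqref{eq:two}, at most $m/(2\theta)$ of the $n_y$ are nonzero. The Cauchy--Schwarz
inequality now gives
$|B|\le\eta\kappa^3m/(2\theta^3)\le\eta\kappa^4c(u)/\theta^5=\theta c(u)/8$.
\end{proof}

\begin{Lem}\label{lem:blocks}
The expected total weight of $Q$ is at most $L/\theta$. The partition of $W$ into
blocks has expected cost at most $2L/\theta$ on the instance restricted to $W$.
\end{Lem}

\begin{proof}
For a strong pair $u,v$ in $W$, we have $a(u)\ne a(v)$ exactly when the first element
of $N(u)\cup N(v)$ lies in only one of the two sets. By Lemma~\ref{lem:core}(c), this has
probability at most
\[
\frac{c(u)}{\theta|N(u)|}+\frac{c(v)}{\theta|N(v)|}.
\]
Summing over the strong pairs proves the first claim. A pair inside a block costs
$1-s\le s(1-s)/(2\theta)$ by \eqref{eq:two}. A separated pair that is not strong costs
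$s\le s(1-s)/(2\theta)$. These two kinds of pairs add at most $L/(4\theta)$.
\end{proof}

\begin{Lem}\label{lem:exists}
There is a $J=J(\epsilon,M)$ with the following property. In an $M$-decomposable
instance, the minimum weight cut by a partition of $Q$ into groups of at most $J$
blocks has expectation at most $\theta L$.
\end{Lem}

\begin{proof}
Set $\tau=12\kappa/\theta^3$ and $J=\lceil4(2+\tau M)/\theta^2\rceil$. Generate the order
of Step 2 from independent exponential times $t_x$ of mean one, and call $x$
\emph{early} if $t_x\le\tau/m(x)$. Independently, draw the partition $\mathcal D$ given
by decomposability. For each part of $\mathcal D$ with at most $J$ early elements, put
the blocks $a^{-1}(x)$ of these elements in one group. Every other block is a group by
itself.

A strong pair $u,v$ in $W$ is cut only if $a(u)\neq a(v)$ and one of the following holds:
\begin{enumerate}
\item one of the pairs $(a(u),u)$, $(u,v)$, $(v,a(v))$ is not robust;
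\item the three pairs are robust and $\mathcal D$ separates one of them;
\item $a(u)$ or $a(v)$ is not early;
\item the part containing $a(u)$ has more than $J$ early elements.
\end{enumerate}
Since $a(u)$ is uniform in $N(u)$, the expected number of strong pairs in case 1 is at
most $2\sum_u|B(u)|\le\theta L/4$. We show that each other case has probability at
most $\theta^2/4$, conditional on $a(u)\ne a(v)$. The lemma then follows from
Lemma~\ref{lem:blocks}.

For case 2 the bound is $3\delta=\theta^2/4$. For the last two cases, condition also on
the values $x=a(u)$ and $y=a(v)$ and on which of them comes first, say $x$. The
condition says that $x$ is first in $N(u)\cup N(v)$ and $y$ is first in $N(v)$, where
$x\notin N(v)$. By memorylessness, $\E t_x\le1/|N(u)|$ and $\E t_y\le2/|N(v)|$, and
every other $t_z$ stochastically dominates an exponential variable of mean one.
Lemma~\ref{lem:core} gives $\E[t_xm(x)+t_ym(y)]\le3\kappa/\theta$. By Markov's inequality,
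case 3 has probability at most $3\kappa/(\theta\tau)=\theta^2/4$. For any fixed
$\mathcal D$, the part containing $a(u)$ has at most $2+\tau M$ early elements in
expectation. So case 4 has probability at most $\theta^2/4$ as well.
\end{proof}

We now show how to find the groups. The rounding is that of Kleinberg and
Tardos~\cite{KT}.

\begin{Lem}\label{lem:group}
Let $w^*$ be the minimum weight cut by a partition of an edge-weighted graph into
groups of at most $J$ vertices. Such a partition cutting expected weight at most $4w^*$
can be found in time $c(J)$ times a fixed polynomial in the size of the input.
\end{Lem}

\begin{proof}
Each vertex marks its $J$ heaviest edges. The weight that it leaves unmarked is at most
the weight that the optimal partition cuts at that vertex. So deleting all edges not
marked by both ends loses at most $2w^*$. The remaining graph has maximum degree at
most $J$, hence each vertex lies in at most $J^{2J}$ connected sets of size at most $J$.

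Take a variable $z_S\ge0$ for each such set, and let $\partial S$ be the set of
remaining edges leaving $S$. Minimize $\sum_Sz_Sw(\partial S)$ subject to
$\sum_{S\ni v}z_S=1$ for all $v$. The connected components of the optimal groups show
that the minimum is at most $2w^*$. Order the sets by independent exponential times of
rates $z_S$, and assign each vertex to the first set containing it. An edge $e$ is cut
when the first set meeting it contains only one of its ends. This has probability at
most $\sum_{S:\,e\in\partial S}z_S$, so the additional expected loss is at most $2w^*$.
\end{proof}

The last lemma says that a piece needs few clusters. Its case $r=1$ is similar
to~\cite[Lemma 4.1]{DGRWW}.

\begin{Lem}\label{lem:few}
If $\mathcal P$ is a partition of $U$ into at most $J$ sets, then
$\OPT_{Jr}(U)\le\OPT(U)+2\,\cost(\mathcal P)/r$, with costs taken on $U$.
\end{Lem}

\begin{proof}
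Let $\pi^*$ be optimal on $U$. Label each of its clusters, independently, with the set
of $\mathcal P$ containing a uniformly random member and with a uniformly random number in
$\{1,\dots,r\}$. Merge the clusters with equal labels. At most $Jr$ clusters remain. The
expected number of newly co-clustered pairs is $1/r$ times the number of pairs
co-clustered in $\mathcal P$ but not in $\pi^*$. The latter is at most
$d(\mathcal P,\pi^*)\le\cost(\mathcal P)+\cost(\pi^*)\le2\,\cost(\mathcal P)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $J$ from Lemma~\ref{lem:exists}. Call a pair \emph{split} if no piece contains it,
and let $Z$ be the sum of $s$ over the split pairs. Intersect an optimal solution with
the pieces, and make the elements outside $W$ singletons. This shows that
\[
Z+\sum_U\OPT(U)\le\OPT+\sum_{\{u,v\}\text{ split}}\max\{0,2s(u,v)-1\},
\]
where $U$ ranges over the pieces. By Lemmas~\ref{lem:core}, \ref{lem:exists}
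and~\ref{lem:group}, the expected number of split strong pairs is at most $8\theta L$. A
pair with $\frac12<s\le\frac12+\theta$ has $2s-1\le10\,\theta s(1-s)$, so all such pairs
contribute at most $5\the L$. By Lemmas~\ref{lem:blocks} and~\ref{lem:few}, replacing
each $\OPT(U)$ by $\OPT_{Jr}(U)$ adds at most $4L/(\theta r)\le\theta L$ in expectation.
By \eqref{eq:L}, the output has expected cost at most
\[
(1+\theta)(\OPT+14\theta L)\le(1+\theta)(1+28\theta)\OPT\le(1+\epsilon)\OPT .
\]
The running time follows from Lemma~\ref{lem:group} and Proposition~\ref{prop:fixed}.
\end{proof}

\subsection{Non-crossing instances}\label{sec:plane}

A \emph{region intersection graph} over $G$ is the intersection graph of a family of
connected vertex sets of $G$. Lee~\cite{Lee} proved that, if $G$ has no $K_h$ minor, then
such a graph with $e$ edges has a $\frac23$-balanced separator of size $O_h(\sqrt e)$.
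We need the following consequence. It is a case of a result of
Dvo\v{r}\'ak~\cite{Dvo}, and we include a proof.

\begin{Lem}\label{lem:fragile}
For all $h$, $\Delta\ge1$ and $\gamma\in(0,1)$ there is a $p$ with the following
property. Every region intersection graph of maximum degree at most $\Delta$ over a
$K_h$-minor-free graph has a random partition into sets of at most $p$ vertices that
cuts each edge with probability at most $6\gamma$.
\end{Lem}

\begin{proof}
By the minimax theorem it suffices, for any nonnegative edge weights, to find one
partition cutting at most a $6\gamma$ fraction of the weight. Give each vertex the
total weight of its edges. We delete at most a $3\gamma$ fraction of the vertex weight
and leave components of bounded size. The components and the deleted vertices, taken
as singletons, form the partition.

Let $b=\Delta/\gamma$ and $j=\lceil1/\gamma\rceil$. First delete the vertices of weight
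zero and those having a neighbour more than $b$ times heavier. They carry at most a
$\gamma$ fraction of the weight. Give a remaining vertex of weight $w$ the level
$\lfloor\log_bw\rfloor$, so that adjacent levels differ by at most one. Next delete the
lightest residue class of levels modulo $j$. Inside each remaining component, the
weights are within a factor $b^j$. By Lee's theorem, every induced subgraph on $x$
vertices has a balanced separator of size $O_{h,\Delta}(\sqrt x)$. Separating
recursively~\cite{LT}, we can delete at most a $\gamma b^{-j}$ fraction of the vertices of
each component and leave components of size bounded in terms of $h,\Delta,\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
We show that the instance is $M$-decomposable, with $M$ depending only on $\epsilon$ and
$h$. Choose $\lambda$, and then $\Delta$, so that
\[
2e^{-\lambda\eta/(4\kappa)}\le\delta/3,\qquad 16\lambda^2\kappa/\Delta\le\delta/3 .
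\]
Let $Z_1$ and $Z_2$ be independent samples, each containing every $x\in W$ independently
with probability $1-e^{-\lambda/m(x)}\le\lambda/m(x)$. Each sample misses a set
$X\subseteq W$ with probability $e^{-\lambda\omega(X)}$. Call $z\in Z_1\cup Z_2$
\emph{crowded} if more than $\Delta$ other sampled elements $z'$ have $s(z,z')>2\theta$.
Let $Z$ be the set of sampled elements that are not crowded.

For $z\in Z$, the set $R(z)=\bigcup_{v\in N(z)}P_{zv}$ is connected in $G$. Let $H$ be the
intersection graph of these sets. Suppose that $P_{zv}$ meets $P_{z'v'}$, where
$v\in N(z)$ and $v'\in N(z')$. More than a $2\theta$ fraction of the inputs co-cluster
both $z$ with $v$ and $z'$ with $v'$. Since the instance is non-crossing,
$s(z,z')>2\theta$. Therefore $H$ has maximum degree at most $\Delta$.

Partition $H$ by Lemma~\ref{lem:fragile} into sets of at most $p$ vertices, cutting each
edge with probability at most $\delta/9$. Each $v\in W$ picks some $z(v)\in N(v)\cap Z$.
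Two elements are put in the same part when their picks are in the same set, and an
element with nothing to pick forms a part by itself. Since $v\in N(z(v))$,
Lemma~\ref{lem:core}(a) bounds the mass of every part by $M=4p$.

Now fix a robust pair $u,v$, and let
\[
X=\{x\in N(u): |N(x)\cap N(v)|\ge\eta m(v)/4\}.
\]
We have $\eta m(u)m(v)\le q(u,v)\le|X|\cdot2m(v)+2m(u)\cdot\eta m(v)/4$, so
$|X|\ge\eta m(u)/4$. By Lemma~\ref{lem:core}(b), the set $X$ and each set $N(x)\cap N(v)$
with $x\in X$ have mass at least $\eta/(4\kappa)$. Hence, except with probability
$\delta/3$, there are $x\in X\cap Z_1$ and $y\in N(x)\cap N(v)\cap Z_2$.

By Lemma~\ref{lem:mass} and Markov's inequality, an element $z$ is sampled and crowded
with probability at most $(2\lambda/m(z))(\lambda\kappa/\Delta)$. The set $N(u)\cup N(v)$
has mass at most $8$, so it contains a crowded element with probability at most
$\delta/3$.

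Outside these two events, $x$ and $y$ belong to $Z$, and consecutive terms of
$z(u),x,y,z(v)$ are equal or adjacent in $H$. Indeed their regions share the images of
$u$, $y$ and $v$, respectively. This walk is cut with probability at most $\delta/3$. So
$u$ and $v$ are separated with probability at most $\delta$, and
Theorem~\ref{thm:general} applies.
\end{proof}

\subsection{Solid instances}\label{sec:solid}

We first describe robust pairs in terms of input clusters. An input cluster $C$ is
\emph{typical} for $v\in W$ if $v\in C$, $|C|\le4m(v)$ and $|C\cap N(v)|\ge|N(v)|/4$. Two
input clusters are \emph{$t$-linked} if $|C\cap C'|\ge t\max\{|C|,|C'|\}$.

\begin{Lem}\label{lem:chain}
There is a $t=t(\epsilon)\in(0,1)$ such that, in every instance:
\begin{enumerate}
\item[(a)] for each $v\in W$, $\pi(v)$ is typical for $v$ with probability at least $1/12$;
\item[(b)] two clusters typical for the same element are joined by a chain of at most
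two $t$-links;
\item[(c)] if $u,v$ is robust, any cluster typical for $u$ is joined to any cluster
typical for $v$ by a chain of at most four $t$-links.
\end{enumerate}
\end{Lem}

\begin{proof}
Since $\E|\pi(v)\cap N(v)|\ge|N(v)|/2$, the intersection has size at least $|N(v)|/4$ with
probability at least $1/3$. Also $\Pr[|\pi(v)|>4m(v)]\le1/4$. This proves (a).

For the other parts we use the following claim. Let $X,Y$ have at most $T$ elements each,
let $m(x)\le T$ on $X$, and let $\sum_{x\in X,y\in Y}s(x,y)\ge4\gamma T^2$ with $\gamma>0$. Then some input
cluster has at most $T/\gamma$ elements and contains at least $\gamma T$ elements of each
of $X$ and $Y$. Indeed, the sum equals $\E\sum_{C\in\pi}|C\cap X||C\cap Y|$. The clusters
with $|C\cap X|<\gamma T$ contribute at most $\gamma T^2$, and so do those with
$|C\cap Y|<\gamma T$. The clusters larger than $T/\gamma$ contribute at most
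$T\sum_{x\in X}\Pr[|\pi(x)|>T/\gamma]\le\gamma T^2$. Some other cluster must therefore exist.

Fix $u\in W$ and $v\in N(u)$, and let $T=2\kappa^2m(u)$. The constants hidden below depend
only on $\epsilon$. By Lemma~\ref{lem:core}, both $N(u)$ and $N(v)$ have size $\Omega(T)$
and at most $T$, and $m\le T$ on both. Suppose that two input clusters $C,C'$ of size $O(T)$
each contain $\Omega(T)$ elements of $N(u)$. By \eqref{eq:two}, the claim applies to
$C\cap N(u)$ and $C'\cap N(u)$ with $\gamma=\Omega(1)$. It gives a cluster that is
$\Omega(1)$-linked to both $C$ and $C'$. This proves (b), and the same argument holds for $N(v)$.

If $u,v$ is robust, then $s$ sums to at least $q(u,v)/2=\Omega(T^2)$ over $N(u)\times N(v)$.
The claim gives a cluster of size $O(T)$ with $\Omega(T)$ elements in each of $N(u)$ and
$N(v)$. By the previous paragraph, it is two links away from each of the given clusters.
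\end{proof}

Let $\mu$ be a measure on $\R^D$ with a log-concave density; Lebesgue measure is allowed.
We say that an instance is \emph{$\beta$-represented} by $\mu$, where $\beta>0$, if each
input cluster $C$ has a compact convex set $K_C$ with $0<\mu(K_C)<\infty$ and a measurable
set $S_C\subseteq K_C$ such that:
\begin{enumerate}
\item[(R1)] $\mu(S_C)\ge\beta\mu(K_C)$, and the sets $S_C$ of any one input are disjoint up
to sets of volume zero;
\item[(R2)] if $C$ and $C'$ are $t(\epsilon)$-linked, then
$\mu(K_C\cap K_{C'})\ge\beta\max\{\mu(K_C),\mu(K_{C'})\}$.
\end{enumerate}

We use two known facts. First, there are $\alpha,A>0$, depending only on $D$, such that every
log-concave probability density $\varphi$ with mean zero and identity covariance satisfies
\begin{equation}\label{eq:lc}
\varphi(x)\ge\alpha\ \text{ for }|x|\le\alpha,\qquad
\varphi(x)\le Ae^{-\alpha|x|}\ \text{ for all }x .
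\end{equation}
The lower bound and a uniform upper bound are in~\cite{LV}. The decay follows from them.
The convex set $\{\varphi\ge\alpha/2\}$ has bounded volume and contains a fixed ball, so it
has bounded radius, and log-concavity along rays gives exponential decay outside it.

Second, let $\mathcal G$ be the group of affine maps of $\R^D$ whose linear part is lower
triangular with positive diagonal, and let $\nu$ be its left Haar measure. This group is
solvable, hence amenable, so it satisfies the F{\o}lner condition~\cite{EG}: for each compact
$U\subseteq\mathcal G$ and each $\delta>0$, some compact $F\subseteq\mathcal G$ with $\nu(F)>0$ has
\begin{equation}\label{eq:folner}
\nu(gF\,\triangle\,F)\le\delta\,\nu(F)\qquad\text{for all }g\in U .
\end{equation}

For a compact convex set $K$ with $0<\mu(K)<\infty$, let $\mu_K$ be $\mu$ conditioned on
$K$, which is log-concave. Its \emph{frame} is the map $g_K\in\mathcal G$ whose translation
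part is the mean of $\mu_K$ and whose linear part is the Cholesky factor of its covariance.
The image of $\mu_K$ under $g_K^{-1}$ satisfies \eqref{eq:lc}.

\begin{Lem}\label{lem:amenable}
A $\beta$-represented instance is $M$-decomposable, with $M$ depending only on $\epsilon$,
$\beta$ and $D$.
\end{Lem}

\begin{proof}
All constants and all compact subsets of $\mathcal G$ named below depend only on
$\epsilon,\beta,D$. Write $g_C$ for the frame of $K_C$.

\emph{Linked clusters have close frames.} Let $K'\subseteq K$ be compact convex sets with
$\mu(K')\ge\beta\mu(K)$, and let $g=g_K^{-1}g_{K'}$. The image of $\mu_{K'}$ under $g_K^{-1}$
has second moment at most $D/\beta$, so the entries of $g$ are bounded. It has density at
most $A/\beta$, and by Markov's inequality at least half of it lies in the image under $g$
of the ball of radius $\sqrt{2D}$. So $\det g$ is bounded below, and $g$ lies in a compact
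subset of $\mathcal G$. We apply this twice, with $K'=K_C\cap K_{C'}$. By (R2), there is a
compact set $U$, containing the identity, such that $g_C^{-1}g_{C'}\in U$ whenever $C,C'$
are $t(\epsilon)$-linked.

\emph{The partition.} For each $v\in W$ let $g_v$ be the frame of some cluster typical for
$v$. By Lemma~\ref{lem:chain}(c), robust pairs have $g_u^{-1}g_v\in U^4$. Take $F$ as in
\eqref{eq:folner} for the compact set $U^4$. Draw independent points of $\bigcup_vg_vF$
according to the normalized measure $\nu$, and assign $v$ to the first point that falls in
$g_vF$. The elements assigned to one point form a part. By left invariance, a robust pair
is separated with probability
\[
\frac{\nu(g_uF\,\triangle\,g_vF)}{\nu(g_uF\cup g_vF)}
\le\frac{\nu(F\,\triangle\,g_u^{-1}g_vF)}{\nu(F)}\le\delta .
\]

\emph{The mass of a part.} Fix a part $P$ and $u\in P$. All $v\in P$ have
$g_u^{-1}g_v\in FF^{-1}$. Call an input cluster $C$ \emph{near} if $g_u^{-1}g_C$ lies in the
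compact set $FF^{-1}U^2$. By Lemma~\ref{lem:chain}(b), every cluster typical for an
element of $P$ is near.

By (R1) and Markov's inequality, the part of $g_C^{-1}(S_C)$ within distance
$\sqrt{2D/\beta}$ of the origin has probability at least $\beta/2$ under the image of
$\mu_{K_C}$. By \eqref{eq:lc}, it has volume at least $\beta/(2A)$. So, if $C$ is near, the set
$g_u^{-1}(S_C)$ occupies at least a constant volume inside a fixed ball. These sets are
disjoint within one input. Thus each input has at most a constant number $b$ of near
clusters. Finally, by Lemma~\ref{lem:chain}(a),
\[
\frac{\omega(P)}{48}=\sum_{v\in P}\frac1{12}\cdot\frac1{4m(v)}
\le\E\sum_{v\in P}\frac{\mathbf 1[\pi(v)\text{ is typical for }v]}{|\pi(v)|}\le b .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:solid}]
By Lemma~\ref{lem:amenable} and Theorem~\ref{thm:general}, it suffices to represent the
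instances. For (a), let $\mu$ be Lebesgue measure, $S_C$ the union of the cubes of $C$, and
$K_C$ its convex hull. Then (R1) and (R2) hold with $\beta=\sigma t(\epsilon)$.

For (b), let $f$ be the log-concave function and $\mu$ the measure with density $f$. The
constants hidden below depend only on $D$ and $\Lambda$. Let $\mathcal A$ consist of all
ellipsoids and all sets $\{x: f(x)^{1/D}p(x)\le1\}$, where $p$ is a polynomial of degree at
most two. These are nonnegativity sets of functions from a vector space of dimension $O(1)$,
so $\mathcal A$ has VC dimension $O(1)$. By the relative deviation inequalities of Vapnik and
Chervonenkis~\cite{Vap}, with probability at least $1-1/n$ every $K\in\mathcal A$ satisfies
\begin{equation}\label{eq:count}
|V\cap K|=O(n\mu(K)+\log n),\qquad n\mu(K)=O(|V\cap K|+\log n).
\end{equation}

On this event, \eqref{eq:count} extends to every compact convex set $K$. Suppose that
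$\mu(K)>0$. By \eqref{eq:lc}, $K$ contains an ellipsoid of measure $\Omega(\mu(K))$. Again by
\eqref{eq:lc}, for a suitable constant $A'$ it is contained in
\[
\left\{x: f(x)\le\frac{A'\mu(K)}{\det g_K}\,\big(1+|g_K^{-1}x|^2\big)^{-D}\right\}.
\]
This set belongs to $\mathcal A$, and integrating its defining inequality shows that its
measure is $O(\mu(K))$. If $\mu(K)=0$, apply the first bound to compact convex supersets of
$K$ of arbitrarily small positive measure.

Let $S_C=K_C$ be the convex hull of $C$. Since the inputs are convex, (R1) holds and
$V\cap K_C=C$. Instances with $n$ below a constant depending on $\epsilon,D,\Lambda$ are
solved exhaustively. For larger $n$, the bound $|C|\ge\log^2n$ makes the terms $\log n$ in
\eqref{eq:count} negligible. Hence $n\mu(K_C)=\Theta(|C|)$, and linked clusters have
$n\mu(K_C\cap K_{C'})=\Omega(t(\epsilon)\max\{|C|,|C'|\})$. This is (R2) with
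$\beta=\Omega(t(\epsilon))$.
\end{proof}

\section{NP-hardness}

We first show that approximation cannot be replaced by exact optimization in
Theorems~\ref{thm:plane} and~\ref{thm:solid}(a), unless P${}={}$NP. We reduce from
\textsc{Exact Cover by 3-Sets}. This problem is NP-complete even if each element lies in two or
three triples and the incidence graph is planar~\cite{DF}.

Take a planar orthogonal grid drawing of the incidence graph of polynomial size~\cite{Val},
and scale it by $100$. The \emph{sites} are the integer points of the drawing, except those
within distance one of a vertex representing a triple. Each incidence becomes a path of sites
with an even number of steps. The path starts at a \emph{port}, at distance two from the triple
vertex, and ends at the element vertex. A site is \emph{light} if its coordinates have even sum,
and \emph{heavy} otherwise. A \emph{tile} is a pair of consecutive sites on a path, or the set of
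the three ports of a triple.

\begin{Lem}\label{lem:tiling}
The sites can be partitioned into tiles if and only if there is an exact cover.
\end{Lem}

\begin{proof}
A path has an odd number of interior sites. There are two ways to cover them by pairs, and
each covers exactly one end of the path. In a partition into tiles, the pairs of a path
therefore cover its element vertex exactly when the tile of its triple is used.
\end{proof}

Colour the tiles with $1,2,3$ as follows. Triples get colour $1$, the first pair of each path gets
colour $2$, and the pairs at an element vertex get distinct colours. Along a path the colour
increases by one modulo $3$ at each step. To reach the prescribed last colour, it decreases by one
instead in at most two steps, which are at least ten steps apart. Intersecting tiles then have
different colours, and any five consecutive pairs of a path use all three colours. Let the
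clusters of $\pi_i$ be the connected components formed by the tiles whose colour is not $i$.

\begin{Lem}\label{lem:inputs}
Each $\pi_i$ is convex, and its clusters have diameter at most $12$. Two distinct sites have
$s=\frac23$ if they share a tile, and $s\le\frac13$ otherwise.
\end{Lem}

\begin{proof}
A cluster contains at most four pairs of any path. So it is a straight run of sites, or it lies on
axis-parallel rays from one bend or vertex $o$ of the drawing, within distance $6$ of $o$. In the
second case, its hull meets each ray only up to the farthest site of the cluster on that ray. All
other clusters near $o$ are straight runs farther out on the rays. Hence the hulls are disjoint.

The drawing has no short cycles, so two co-clustered sites are connected through the same sequence
of tiles in every input that co-clusters them. A single tile is present in exactly two inputs. A
longer sequence has two colours, and is present in at most one.
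\end{proof}

Give \emph{weight} $w_v=2$ and \emph{price} $4$ to each light site, and weight $w_v=3$ and price $2$ to
each heavy site. The price of a set is the sum of the prices of its sites. Its \emph{gain} is the
sum of $3(2s(u,v)-1)w_uw_v$ over its pairs. By Lemma~\ref{lem:inputs}, a pair contributes $w_uw_v$ if
it lies in a tile, and at most $-w_uw_v$ otherwise.

\begin{Lem}\label{lem:price}
The gain of a nonempty set $S$ of sites is at most its price, with equality exactly when $S$ is a tile.
\end{Lem}

\begin{proof}
A pair tile has gain and price $6$, and a triple tile has gain and price $12$. For other sets we use
induction on $|S|$. Suppose that $S$ has no heavy site. A single site has gain $0<4$, and two ports of
one triple have gain $4<8$. Any other such set splits into two nonempty sets with only negative
contributions between them, and induction applies.

Suppose that $S$ contains a heavy site $v$. Let $S$ contain $i\le2$ neighbours of $v$, $j$ other light
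sites and $h$ other heavy sites. The pairs containing $v$ contribute at most $6(i-j)-9h$. If this is
less than $2$, apply induction to $S\setminus\{v\}$. Otherwise $(i,j,h)$ is one of $(1,0,0)$, $(2,0,0)$,
$(2,1,0)$, $(2,0,1)$. The first is a tile. The two neighbours of $v$ share no tile, so the gains in the
other three cases are at most $8$, $10$ and $11$. The prices are $10$, $14$ and $12$.
\end{proof}

\begin{Thm}\label{thm:np}
\textsc{Minimum Consensus Clustering} is NP-hard on three convex partitions of a set of integer points
of the plane, even if all input clusters have diameter bounded by an absolute constant. Read as pixels,
these clusters are $\sigma$-solid for an absolute constant $\sigma>0$.
\end{Thm}

\begin{proof}
Scale the drawing by a large constant, and replace each site $v$ by $w_v$ consecutive integer points,
co-clustered in all inputs. Disjoint lattice polygons of bounded diameter are at a distance bounded
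away from zero, so the inputs remain convex. Some optimal solution keeps the copies of each site
together. Indeed, moving all copies of each site to the cluster of a random one does not increase the
expected cost. The cost of such a solution is a fixed quantity minus one third of the total gain of its
clusters. By Lemmas~\ref{lem:tiling} and~\ref{lem:price}, the total gain can reach the total price if
and only if there is an exact cover.
\end{proof}

Next we show that two natural weakenings of our hypotheses restore the hardness of the general problem.

\begin{Thm}\label{thm:apx}
\textsc{Minimum Consensus Clustering} is APX-hard on three inputs that are
\begin{enumerate}
\item[(a)] convex partitions of a point set in $\R^3$; or
\item[(b)] partitions of a rectangular planar grid into connected sets.
\end{enumerate}
\end{Thm}

\begin{proof}
Start from an arbitrary instance with three inputs~\cite{BDDJ}, and number the clusters of each input.
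For (a), give each element its three cluster numbers as coordinates, slightly perturbed to make the
points distinct. The clusters of each input lie in disjoint parallel slabs.

For (b), assume $\OPT>0$, so that $\OPT\ge\frac13$, and let $b=n^4$. The grid has $b+2n$ rows. Each element
becomes a $b\times b$ square in rows $n+1,\dots,n+b$, with $n$ columns between consecutive squares. Fix an
input, and give its $i$-th cluster a \emph{track}, a path that crosses the grid from left to right. In the
columns of a square of cluster $j$, track $i$ uses row $i$ if $i\le j$, and row $b+n+i$ if $i>j$. A vertical
segment joins track $j$ to the square. Between two squares, the tracks that must change sides do so one at
a time, innermost first, each in its own column. Thus the tracks are disjoint. Each track, with its squares
and joining segments, forms a connected cluster, and all other pixels are singletons.

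There are $O(n^2b)$ pixels in tracks and segments, and each cluster has $O(nb^2)$ pixels. Given a solution of
cost $z$, cluster the squares accordingly and leave the other pixels as singletons. This costs at most
$b^4z+O(n^3b^3)=b^4(z+O(1/n))$. Conversely, a partition of the grid of cost $z'$ induces, on one random pixel
of each square, a solution of expected cost at most $z'/b^4$. The pixels can be chosen by conditional
expectations. So approximation ratios are preserved up to a factor $1+O(1/n)$.
\end{proof}

\section{Conclusions}

The PTAS for a fixed number of clusters reaches well beyond its hypothesis. On planar convex partitions,
and on solid segmentations of any fixed dimension, the unrestricted problem reduces to independent
instances of the restricted one, at an arbitrarily small loss. For convex partitions of arbitrary point sets,
the dimension settles the question: there is a randomized PTAS in the plane, and the problem is APX-hard in
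$\R^3$.

Our scheme is randomized, and its dependence on $\epsilon$ is far too large for practical use. It competes
with the best of all partitions, and its output need not be convex or have a prescribed number of clusters.
We do not know whether a PTAS exists when the consensus itself must be convex. Another open case is that of
Voronoi partitions of planar graphs, whose cells are connected but need not be geodesically convex.

\begin{thebibliography}{99}\small

\bibitem{ACN} N. Ailon, M. Charikar, A. Newman. Aggregating inconsistent information: ranking and
clustering. \emph{J. ACM} 55(5), 2008.

\bibitem{AK} S. Azizeddin, E. Kipouridis. Correlation clustering beyond the integrality gap of the
cluster LP. arXiv:2612.40007.

\bibitem{BDD} P. Bonizzoni, G. Della Vedova, R. Dondi. A PTAS for the minimum consensus clustering
problem with a fixed number of clusters. arXiv:0907.1840, 2009.

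\bibitem{BDDJ} P. Bonizzoni, G. Della Vedova, R. Dondi, T. Jiang. On the approximation of correlation
clustering and consensus clustering. \emph{J. Comput. Syst. Sci.} 74(5), 2008.

\bibitem{Bro} A. Z. Broder. On the resemblance and containment of documents. \emph{Compression and
Complexity of Sequences}, 1997.

\bibitem{CMSY} S. Chawla, K. Makarychev, T. Schramm, G. Yaroslavtsev. Near optimal LP rounding algorithm
for correlation clustering on complete and complete $k$-partite graphs. \emph{STOC}, 2015.

\bibitem{CLLN} V. Cohen-Addad, E. Lee, S. Li, A. Newman. Handling correlated rounding error via
preclustering: a 1.73-approximation for correlation clustering. \emph{FOCS}, 2023.

\bibitem{CW} T. Coleman, A. Wirth. A polynomial time approximation scheme for $k$-consensus clustering.
\emph{SODA}, 2010.

\bibitem{Online} \emph{Consensus clustering: online and fully dynamic}. Preprint, arXiv:2612.11343, 2026.

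\bibitem{DGRWW} M. Derakhshan, A. Ghasemi, R. Rajaraman, O. Wasim, T. Wilson. Competitive random-order
correlation $k$-clustering. arXiv:2609.35555, 2026.

\bibitem{Dvo} Z. Dvo\v{r}\'ak. Sublinear separators, fragility and subexponential expansion.
\emph{European J. Combin.} 52, 2016.

\bibitem{DF} M. E. Dyer, A. M. Frieze. Planar 3DM is NP-complete. \emph{J. Algorithms} 7(2), 1986.

\bibitem{EG} W. R. Emerson, F. P. Greenleaf. Covering properties and F{\o}lner conditions for locally
compact groups. \emph{Math. Z.} 102, 1967.

\bibitem{FS} V. Filkov, S. Skiena. Integrating microarray data by consensus clustering. \emph{Int. J.
Artif. Intell. Tools} 13(4), 2004.

\bibitem{FJ} A. L. N. Fred, A. K. Jain. Combining multiple clusterings using evidence accumulation.
\emph{IEEE Trans. Pattern Anal. Mach. Intell.} 27(6), 2005.

\bibitem{GG} I. Giotis, V. Guruswami. Correlation clustering with a fixed number of clusters.
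\emph{Theory of Computing} 2, 2006.

\bibitem{KS} M. Karpinski, W. Schudy. Linear time approximation schemes for the Gale--Berlekamp game and
related minimization problems. \emph{STOC}, 2009.

\bibitem{KMZ} P. N. Klein, C. Mathieu, H. Zhou. Correlation clustering and two-edge-connected augmentation
for planar graphs. \emph{STACS}, 2015.

\bibitem{KT} J. Kleinberg, \'E. Tardos. Approximation algorithms for classification problems with pairwise
relationships: metric labeling and Markov random fields. \emph{J. ACM} 49(5), 2002.

\bibitem{Lee} J. R. Lee. Separators in region intersection graphs. \emph{ITCS}, 2017.

\bibitem{LT} R. J. Lipton, R. E. Tarjan. Applications of a planar separator theorem. \emph{SIAM J. Comput.}
9(3), 1980.

\bibitem{LV} L. Lov\'asz, S. Vempala. The geometry of logconcave functions and sampling algorithms.
\emph{Random Struct. Algorithms} 30(3), 2007.

\bibitem{RPV} P. Raman, J. M. Phillips, S. Venkatasubramanian. Spatially-aware comparison and consensus for
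clusterings. arXiv:1102.0026, 2011.

\bibitem{UPH} R. Unnikrishnan, C. Pantofaru, M. Hebert. Toward objective evaluation of image segmentation
algorithms. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 29(6), 2007.

\bibitem{Val} L. G. Valiant. Universality considerations in VLSI circuits. \emph{IEEE Trans. Comput.}
30(2), 1981.

\bibitem{Vap} V. N. Vapnik. \emph{Statistical Learning Theory}. Wiley, 1998.

\bibitem{Wak} Y. Wakabayashi. The complexity of computing medians of relations. \emph{Resenhas} 3(3), 1998.

\end{thebibliography}

\end{document}
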